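# The Price of Noise-Reuse in Evolution Strategies with Early Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

Online evolution strategies must decide how many unroll steps $K$ share one perturbation. Li et al. proved, under a linearity assumption, that variance is smallest when one perturbation lasts the whole episode. They left open the choice of noise distribution and the treatment of episodes that end early. We determine how far progress on these two questions can go on a basic task. A linear policy in $d$ dimensions must make $T$ binary decisions correctly, some policy does so with margin $\gamma$, and the learner sees only the time of its first mistake. Fix $\gamma<1/\sqrt2$ and let
$$\chi(\gamma)=\big((\gamma^{-2}-1)^{1/3}-1\big)^3 .$$
The best method that holds its perturbed parameters fixed on blocks of $K$ steps needs $K^{\chi(\gamma)}$ episodes in the worst case, up to polylogarithmic factors, whenever $d\ge\ln^3K+2$ and $d\ln(dT)\le K^{\chi(\gamma)}$. The lower bound allows every noise distribution, gradient estimator and optimizer. In contrast, a learner that changes its parameters once per episode, at the fatal step, needs at most $\pi d/\gamma^2+1$ episodes in expectation.

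## 1 Introduction

Evolution strategies (ES) optimize an unrolled computation graph by running it under perturbed parameters and observing the losses. Because they need no derivatives, they are popular for black-box and discontinuous problems such as policy search [1]. An online ES method may resample its perturbation as the episode unfolds. Persistent ES (PES) [2] does so in every truncation window. Noise-Reuse ES (NRES) [3] and the concurrent ES-Single [4] never do.

Li et al. [3] placed these methods in one family, $\mathrm{GPES}_K$, indexed by the noise-sharing period $K$. Assuming that antithetic loss differences are linear in the perturbation, they proved that $K=T$, which is NRES, has the least variance. They asked whether a better sampling distribution can exploit the sequential structure of the graph (their Section 7). They also asked how to handle episodes whose length depends on the parameters, as when a robot breaks (their appendix on limitations).

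In this work, we show that early termination limits every answer that keeps the noise fixed for long. A shared perturbation must be small enough to survive the steps that the policy has mastered, and large enough to change the outcome of the step where it fails. We compute the cost of this conflict for linear policies with a fixed margin $\gamma$. Our contributions are as follows.

- We prove a lower bound of $K^{\chi(\gamma)}/\mathrm{polylog}\,K$ episodes for all learners with noise-sharing period $K$. Polylogarithmic dimension suffices, and in that dimension the bound tolerates slow parameter drift within an episode.
- We give a learner that attains the same exponent, with an additive cost nearly linear in $d$.
- We show that tuning $K$ does not rescue the Gaussian family. Without hysteresis and for $\gamma\le1/6$, every $\mathrm{GPES}_K$ needs $T^{\Omega(1/\gamma^2)}$ episodes in the worst case.
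- We show that one well-placed switch per episode removes the barrier. This extends to linear termination rules with arbitrary memory, provided each rule depends on the current parameters.

| Learner | Worst-case episodes | Conditions in |
|---|---|---|
| Blind Gaussian guessing | at most $T^{\gamma^{-2}-1+o(1)}$ | Remark 7 |
| Best with one perturbation per episode | $T^{\chi(\gamma)+o(1)}$ | Corollary 6 |
| Best with period $K$ | $K^{\chi(\gamma)+o(1)}$ | Corollary 6 |
| Gaussian $\mathrm{GPES}_K$, any $K$ | at least $T^{\Omega(1/\gamma^2)}$ | Theorem 8 |
| One switch, at the fatal step | at most $\pi d/\gamma^2+1$ | Theorem 9 |

## 2 Noise-Sharing and Early Termination: Background and Related Work

**Problem setup.** A *corridor* is a sequence of hidden unit vectors $a_1,\dots,a_T\in\mathbb R^d$, with $d\ge2$. It defines the unrolled computation graph
$$s_0=1,\qquad s_t=s_{t-1}\,\mathbf 1[a_t^\top\theta_t>0],\qquad L^s_t(s_t)=-s_t ,$$
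where $\theta_t$ is the perturbed parameter applied at step $t$. An episode *dies* at the first $t$ with $a_t^\top\theta_t\le0$, and this time is all that the losses reveal. Equivalently, a linear threshold policy chooses between two actions, the wrong action is fatal, and each step survived earns a unit reward.

The corridor has *margin* $\gamma$ if some unit vector $\theta^*$ satisfies $a_t^\top\theta^*\ge\gamma$ for all $t$. A learner *solves* it by outputting a single $\theta$ that survives all $T$ steps. These losses are discontinuous and fall outside the linearity assumption of [3], so our results do not contradict the theorems proved there.

**Learners.** A learner may be randomized and adaptive. It may interleave episodes and abandon them at will. An antithetic pair counts as two episodes. A copy of a saved state counts as a new episode that inherits the parameter history. We write $\bar\theta=\theta/\|\theta\|$, with $\bar0=0$.

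**Definition 1.** A learner is *$K$-sharing* if, in every episode, $\theta_t$ is constant on each block $\{jK+1,\dots,(j+1)K\}$. It is *$K$-slow* if, in every episode, $\|\bar\theta_{t+1}-\bar\theta_t\|\le1/K$ for $t<K$. These conditions, and any episode budget, must hold whatever feedback the learner receives.

Every $K$-sharing learner is $K$-slow.

**Evolution strategies.** Full-episode ES is $T$-sharing, whatever its sampling distribution, covariance adaptation or fitness shaping. If the central parameter is frozen during an episode, as in the analysis of [3], then $\mathrm{GPES}_K$ is $K$-sharing and NRES is $T$-sharing. This holds for any rule that resets or continues an antithetic pair after one member dies.

**Hysteresis.** In actual online training, the central parameter moves during an episode. A method with truncation window $W$ is still $W$-sharing, at any learning rate. NRES is also $K$-slow if each update has norm at most $1/(2K)$ times that of every running perturbed parameter, by fact (F6) in Appendix A.

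**Linear programs with hidden constraints.** The closest earlier result is due to Bei, Chen and Zhang [5]. Their learner proposes a point and is told the index of a violated constraint. When the index is chosen adversarially, they prove that $\Omega(T^{\lfloor d/2\rfloor})$ queries are needed for $T$ constraints in $d$ variables. Their algorithm for this oracle has an exponent polynomial in $d$. Our case $K=T$ is their model with an oracle that reports the first violation. Their bounds do not involve a margin. Ours have matching exponents that depend on the margin alone, and they cover intermediate periods $K$.

## 3 The Episode Complexity of Noise-Sharing

All omitted proofs are in Appendix B.

**A first example.** The following instance, in the spirit of [5], shows the mechanism. Write $\theta=(x,y)\in\mathbb R\times\mathbb R^n$ with $n\ge4$. The first $2n$ steps are *guards* that require $x\pm y_j>0$. The last step is a *lock* that requires $w^\top y>nx/2$, for a random $w\in\{\pm1\}^n$.

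After normalization, the point $(1,\frac34w)$ has margin at least $1/(6\sqrt n)$. A fixed $\theta$ that passes the guards has $\|y\|_\infty<x$. By Hoeffding's inequality, it opens the lock with probability at most $e^{-n/8}$. So $T$-sharing learners need $e^{\Omega(d)}$ episodes (Lemma 11), while Theorem 9 needs $O(d^2)$.

In this example the margin shrinks with $d$. For a fixed margin, the cost is governed by a problem in one variable.

**Lemma 2.** *Let $\gamma=\sin\beta$ with $0<\beta<\pi/4$. Then*
$$\max_{\beta\le\phi\le\pi/2-\beta}\ \tan^2(\phi-\beta)\Big(\frac{\cos^2\phi}{\gamma^2}-1\Big)=\chi(\gamma).$$
*The maximizer is interior and depends continuously on $\gamma$.*

**Theorem 3 (lower bound).** *Fix $0<\gamma<1/\sqrt2$. There are constants $C,K_0$, depending only on $\gamma$, such that the following holds for $K_0\le K\le T$. Consider a learner that uses at most $Q$ episodes, and suppose that either*

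1. *$d=\lceil\ln^3K\rceil+1$ and the learner is $K$-slow, or*
2. *$d\ge\lceil\ln^3K\rceil+1$ and its parameter is constant during the first $K$ steps of every episode.*

*Then on some corridor with margin $\gamma$, the probability that any episode, or the output, survives more than $\lceil K/\ln^2K\rceil$ steps is at most*
$$(Q+1)\,K^{-\chi(\gamma)}(\ln K)^C .$$

**Remark 4.** The two factors in Lemma 2 can be read as follows. The guards surround a known direction at angle $\phi$ from $\theta^*$, and their margin at that direction is about $\alpha=\gamma/\cos\phi$. Surviving about $K$ guards limits the noise variance per coordinate to $\sigma^2\approx\alpha^2/(2(1-\alpha^2)\ln K)$. The lock demands a displacement of $\tan(\phi-\beta)$ in an unknown direction. This has probability about $\exp(-\tan^2(\phi-\beta)/2\sigma^2)$, which equals $K^{-\chi(\gamma)}$ at the worst $\phi$.

**A matching algorithm.** Suppose that two parameters both reach step $i$ and only one survives it. If both have some slack, bisection near the segment between them recovers $a_i$ to accuracy $\eta$ (Lemma 13). We call this *reading* $a_i$. Algorithm 1 uses Gaussian noise to find such pairs. It feeds the readings to Gilbert's minimum-norm iteration [6]. Its parameters $\eta,\Sigma,M,R$ are set in Appendix B.3.

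> **Algorithm 1: a $K$-sharing learner.**
>
> Draw $\xi$ uniformly from the ball of radius $\eta$. Find which of $\pm\xi$ survives step 1, read $a_1$, and call the result $p$. Then repeat the following $R$ times.
>
> 1. Draw a fresh $\xi$ and run $q=p+\xi$. If it survives, output $q$. Otherwise let $t$ be its time of death, $\mathcal B$ the block containing $t$, and $u=\bar q$.
> 2. For each $\sigma\in\Sigma$, draw $M$ samples $u+\sigma z$ with $z\sim\mathcal N(0,I-uu^\top)$. For each sample, run $q$ before $\mathcal B$ and the sample on $\mathcal B$.
> 3. For each $\sigma\in\Sigma$, read $a_i$ if the first sample died at a step $i<t$, and read $a_t$ if some sample survived step $t$.
> 4. Replace $p$ by the shortest vector on any segment from $p$ to a reading of this round. If there was no reading, keep $p$.

**Theorem 5 (upper bound).** *Fix $0<\gamma<1/\sqrt2$ and let $8\le K\le T$. Given $\gamma$, Algorithm 1 solves every corridor with margin $\gamma$ with probability at least $2/3$. It is $K$-sharing and uses at most*
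$$C(\ln K)^5\big(K^{\chi(\gamma)}+d\ln(dT)\big)$$
*episodes, where $C$ depends only on $\gamma$.*

Theorems 3 and 5 together give the main result.

**Corollary 6.** *Fix $0<\gamma<1/\sqrt2$. Suppose that $K_0\le K\le T$, $d\ge\ln^3K+2$ and $d\ln(dT)\le K^{\chi(\gamma)}$. Let $Q^*$ be the smallest budget with which a $K$-sharing learner solves every corridor of margin $\gamma$ with probability at least $2/3$. Then, for constants $C,K_0$ depending only on $\gamma$,*
$$K^{\chi(\gamma)}(\ln K)^{-C}\le Q^*\le K^{\chi(\gamma)}(\ln K)^{C}.$$

The cost therefore grows polynomially with the period. Up to logarithmic factors, it is largest at $K=T$, the choice that minimizes variance in [3]. For example, $\chi(1/3)=1$, $\chi(1/5)\approx6.7$ and $\chi(1/10)\approx47.7$.

**Remark 7.** A standard calculation gives the cost of ignoring all feedback. Write a guess from $\mathcal N(0,I)$ as $X\theta^*+z$ with $z\perp\theta^*$. Each $a_t^\top z$ has variance at most $1-\gamma^2$. With probability at least $1/2$, all of them exceed $-b$, where $b=\sqrt{2(1-\gamma^2)\ln 2T}$. Independently, $X>b/\gamma$ with probability $T^{-(\gamma^{-2}-1)-o(1)}$.

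So blind guessing achieves the exponent $\gamma^{-2}-1$, and the best use of feedback under noise-reuse only subtracts one from its cube root. As $\gamma\to0$, the ratio of the two exponents tends to $1$.

**Gaussian resampling is not enough.** Corollary 6 suggests returning to a short period, as in PES. With isotropic Gaussian noise of a fixed scale, this still fails. A *Gaussian $\mathrm{GPES}_K$ learner* starts each episode from $s_0$ and first chooses $c\in\mathbb R^d$ and $\sigma\ge0$. It then plays $\theta_t=c+\sigma\epsilon_{\lceil t/K\rceil}$ with fresh independent $\epsilon_j\sim\mathcal N(0,I)$. It may also play the antithetic episode.

**Theorem 8.** *Fix $0<\gamma\le1/6$. Let $T$ be sufficiently large, $d\ge\ln^3T$, and $1\le K\le T$. For every Gaussian $\mathrm{GPES}_K$ learner with at most $Q$ episodes, some corridor with margin $\gamma$ is solved with probability at most $(Q+1)\,T^{-1/(110\gamma^2)}$.*

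## 4 One Switch per Episode

**Separating survival from exploration.** In both lower bounds, the noise that tests the fatal step must resemble the noise that reached it. Algorithm 2 drops this requirement.

> **Algorithm 2: switching at the fatal step.**
>
> Start from $\theta=0$ and repeat the following.
>
> 1. Run $\theta$. If it survives, output it. Otherwise let $t$ be its time of death.
> 2. Draw $\epsilon\sim\mathcal N(0,I)$. Run $\theta$ on the steps before $t$, and $\epsilon$ on step $t$.
> 3. Add $\epsilon$ to $\theta$ if step $t$ was survived, and subtract it otherwise.

**Theorem 9.** *Algorithm 2 solves every corridor with margin $\gamma>0$ using at most $\pi d/\gamma^2+1$ episodes in expectation.*

The proof is Novikoff's perceptron argument [7] with noisy updates. The theorem shows that the hardness in Section 3 comes from the way noise is shared, since the task itself is easy.

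**Termination rules with memory.** In a corridor, the test at step $t$ involves only $\theta_t$. Noise-reuse was designed for graphs in which earlier parameters matter, so we extend the positive result to that setting. In a *corridor with memory*, an episode dies at the first $t$ with
$$\sum_{i\le t}a_{t,i}^\top\theta_i\le0 .$$
We scale each rule so that $a_t=\sum_ia_{t,i}$ is a unit vector, and we define the margin through these vectors.

**Theorem 10.** *Suppose that a corridor with memory has margin $\gamma$ and satisfies $1/B\le\|a_{t,t}\|\le B$ for all $t$. Given $\gamma$ and $B$, a learner can solve it with probability at least $2/3$ using $O\big(\gamma^{-2}d\ln(2dTB/\gamma)\big)$ episodes. Each episode changes its parameter at most once.*

No bound or decay is assumed for the coefficients $a_{t,i}$ with $i<t$. The learner reuses one perturbation up to the fatal step, which captures the whole memory. It then uses the last step to bring the system to the edge of termination.

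## 5 Additional Related Work

**Exploration in parameter space.** Plappert et al. [8] advocate parameter noise held fixed over an episode, because it gives consistent exploration. Vemula, Sun and Bagnell [9] compare parameter-space and action-space exploration and find polynomial trade-offs between dimension and horizon. Our separation is between two parameter-space methods that receive the same kind of feedback.

**Linear policies with a margin.** Du et al. [10] prove exponential lower bounds for learning linear policies with a margin in general decision processes. Their instances are hard for every algorithm. Corridors are easy by Theorem 9, which lets us isolate the cost of noise-sharing.

## 6 Discussion, Limitations, and Future Work

We determined the exponent of the episode complexity of noise-sharing on corridors. No sampling distribution or reset rule can improve on $K^{\chi(\gamma)}$ by more than logarithmic factors while the perturbed parameter stays fixed on blocks of length $K$. Changing it at the step where the current policy fails removes the polynomial dependence on the horizon.

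**Limitations.** The lower bounds are worst-case and asymptotic, and we report no experiments. They assume that the learner cannot see the vectors $a_t$ or a shaped reward that reveals its distance from failure. Hysteresis is covered only through the window length or through the $K$-slow condition in the dimension stated in Theorem 3. The upper bounds use deterministic dynamics, and those of Section 4 use large perturbations at the switch.

**Future Work.** Two questions remain. The first is whether a bounded number of switches suffices when the dynamics are stochastic. The second is the exact exponent for Gaussian PES, since we did not optimize the constant in Theorem 8.

# Appendix

## A Notation and Standard Facts

In Sections B.2–B.4, implied constants and the phrase "sufficiently large" may depend on $\gamma$. Below, $N$ is a standard normal variable and $z$ is a standard Gaussian vector in $\mathbb R^n$.

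- **(F1)** If $w$ is uniform on the unit sphere of $\mathbb R^n$, $y$ is a unit vector and $\tau\ge0$, then $\Pr(w^\top y\ge\tau)\le e^{-n\tau^2/2}$ [11].
- **(F2)** For $b\ge0$, both $\Pr(N\ge b)$ and $\Pr(\|z\|\ge\sqrt n+b)$ are at most $e^{-b^2/2}$. For $b\ge2$, $\Pr(N\ge b)\ge e^{-b^2/2}/(4b)$.
- **(F3)** If $A$ is convex and symmetric about the origin and $S=\{x:|a^\top x|<b\}$, then $\Pr(z\in A\cap S)\ge\Pr(z\in A)\Pr(z\in S)$ [12, 13].
- **(F4)** If $A=-A$, then $\Pr(z\in A+h)=e^{-\|h\|^2/2}\,\mathbb E[\mathbf 1_A(z)\cosh(h^\top z)]\ge e^{-\|h\|^2/2}\Pr(z\in A)$.
- **(F5)** If $\xi$ is uniform in a ball of radius $\eta$ in $\mathbb R^d$ and $a$ is a unit vector, then $a^\top\xi$ has density at most $\sqrt d/\eta$.
- **(F6)** For $x\ne0$, $\|\bar x-\bar y\|\le2\|x-y\|/\|x\|$.

## B Theory and Proofs

### B.1 Proof of Lemma 2

Put $\psi=\phi-\beta$ and $\lambda=\tan\psi\in[0,\cot2\beta]$. Since $\cos^2\phi-\sin^2\beta=\cos(\psi+2\beta)\cos\psi$, the objective equals
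$$F(\lambda)=\frac1{\sin^2\beta}\cdot\frac{\lambda^2}{1+\lambda^2}\,(\cos2\beta-\lambda\sin2\beta).$$
It vanishes at both endpoints and is positive between them. An interior point is critical exactly when
$$2(\cos2\beta-\lambda\sin2\beta)=\lambda(1+\lambda^2)\sin2\beta. \tag{1}$$
This is the equation $\lambda^3+3\lambda=\cot\beta-\tan\beta$. With $v=(\cot\beta)^{1/3}$, its unique real root is $\lambda=v-1/v$, which is continuous in $\gamma$. Substituting (1) into $F$ gives
$$F=\lambda^3\cot\beta=(\lambda v)^3=(v^2-1)^3 .$$
Finally, $v^2=(\gamma^{-2}-1)^{1/3}$. ∎

### B.2 Proof of Theorem 3

We first remove adaptivity. Suppose that the first $m$ constraints are fixed and the others are random. The *null environment* enforces the first $m$ constraints and kills every episode at step $m+1$. A run in it is independent of the random constraints. We count the learner's output as one more episode, with a constant parameter.

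**Lemma 11.** *Suppose that, for each of the at most $Q+1$ episodes of the null run, the probability of reaching step $m+1$ with $a_{m+1}^\top\theta_{m+1}>0$ is at most $\varepsilon$. Then, in the true run, some episode survives step $m+1$ with probability at most $(Q+1)\varepsilon$. The same bound holds for at least one fixed value of the random constraints.*

*Proof.* Give the learner the same randomness in both runs. They agree until an episode of the null run has the stated property. Apply a union bound, and then average over the constraints. ∎

The guards come from a standard random covering argument (compare [14]).

**Lemma 12.** *Let $K$ be sufficiently large, and put*
$$\ell=\ln K,\qquad n=\lceil\ell^3\rceil,\qquad m=\lceil K/\ell^2\rceil,\qquad r=\sqrt{\frac{2\ell}n}\Big(1-\frac{4\ln\ell}\ell\Big).$$
*There are unit vectors $z_1,\dots,z_m\in\mathbb R^n$ and a random unit vector $w$ such that:*

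- *(a) $\min_iz_i^\top y\le-r\|y\|$ for every $y\in\mathbb R^n$;*
- *(b) $z_i^\top w\ge-2/\ell$ for every $i$, almost surely;*
- *(c) $\Pr(w^\top y>\tau\|y\|)\le2e^{-n\tau^2/2}$ for every fixed $y$ and $\tau\ge0$.*

*Proof.* Draw independent standard Gaussian vectors $g_1,\dots,g_m$, and put $b=\sqrt{2(\ell-7\ln\ell)}$. By (F2), $\Pr(N\le-b)\ge\ell^6/K$. So for a fixed unit $y$, the probability that no $g_i$ has $g_i^\top y\le-b$ is at most $e^{-\ell^4}$.

The sphere has a $(1/n)$-net of size at most $(3n)^n=e^{O(\ell^3\ln\ell)}$. Hence, with probability tending to one, every net point has such a $g_i$. By (F2), with probability at least $1-me^{-2\ell}$, every $g_i$ has norm at most $\sqrt n+2\sqrt\ell$. Fix a draw with both properties and set $z_i=\bar g_i$. For every unit $y$,
$$\min_iz_i^\top y\le-\frac b{\sqrt n+2\sqrt\ell}+\frac1n=-\sqrt{\frac{2\ell}n}\Big(1-\frac{7\ln\ell}{2\ell}-O(1/\ell)\Big)\le-r .$$
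This proves (a).

By (F1), a uniform unit vector violates (b) with probability at most $me^{-2\ell}\le1/2$. Let $w$ be uniform conditioned on (b). Then (c) follows from (F1). ∎

**The instance.** We treat case 1, where $d=n+1$. Case 2 follows by padding the constraints with zeros, since the first $n+1$ coordinates of such a learner form a $K$-slow learner.

Put $\gamma_1=\gamma+2/\ell$. Let $\phi$ be the maximizer in Lemma 2 for $\gamma_1$, and set $\psi=\phi-\arcsin\gamma_1$ and $\alpha=\gamma_1/\cos\phi$. As $K\to\infty$, $\psi$ and $\alpha$ converge to points of $(0,\pi/2)$ and $(0,1)$, respectively. Moreover,
$$\tan^2\psi\cdot\frac{1-\alpha^2}{\alpha^2}=\chi(\gamma_1)=\chi(\gamma)-O(1/\ell). \tag{2}$$
Define the guards and the lock by
$$a_i=\big(\alpha,\sqrt{1-\alpha^2}\,z_i\big)\quad(i\le m),\qquad a_t=(-\sin\psi,\ w\cos\psi)\quad(t>m).$$
Take $\theta^*=(\cos\phi,\ w\sin\phi)$. By Lemma 12(b), its inner product with each guard is at least $\gamma_1-2/\ell=\gamma$. Its inner product with the lock is $\sin(\phi-\psi)=\gamma_1$. So the corridor has margin $\gamma$.

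**One attempt at the lock.** Condition on the null run, and consider an episode that reaches step $m+1\le K$. A zero parameter cannot open the lock, so we may write $\bar\theta_{m+1}=(x,y)$ with $x^2+\|y\|^2=1$.

The episode passed every guard, and the learner is $K$-slow. Hence $a_i^\top\bar\theta_{m+1}>-m/K\ge-2/\ell^2$ for all $i\le m$. By Lemma 12(a),
$$\alpha x>\sqrt{1-\alpha^2}\,r\|y\|-2/\ell^2 . \tag{3}$$
The lock opens only if $w^\top y>x\tan\psi$.

Suppose first that $\|y\|\le\sin\psi$. Then $|x|\ge\cos\psi$, and (3) forces $x\ge\cos\psi$ for large $K$. So $w^\top y\le\sin\psi\le x\tan\psi$, and the lock stays closed.

Suppose now that $\|y\|>\sin\psi$. By (3), opening the lock requires $w^\top y>\tau\|y\|$, where
$$\tau=\frac{\tan\psi}\alpha\Big(\sqrt{1-\alpha^2}\,r-\frac2{\ell^2\sin\psi}\Big).$$
Since $r$ has order $1/\ell$, we have $\tau>0$, and (2) gives
$$\frac{n\tau^2}2=\chi(\gamma_1)\,\ell\,\Big(1-O\Big(\frac{\ln\ell}\ell\Big)\Big)=\chi(\gamma)\,\ell-O(\ln\ell).$$
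By Lemma 12(c), the lock opens with probability at most $K^{-\chi(\gamma)}\ell^{C}$. Lemma 11 completes the proof. ∎

### B.3 Proof of Theorem 5

**Lemma 13 (reading).** *Let $c\in\mathbb R^k$ be an unknown unit vector and $P\subseteq\mathbb R^k$ a convex set. Suppose that a test at any $x\in P$ reveals whether $c^\top x>0$. We are given points $x^+,x^-$ at distance at most $D$ such that $\pm c^\top x^\pm>\rho$ and the closed balls of radius $\rho$ around both lie in $P$. Then, for $0<\eta<1$,*
$$(k+1)\Big\lceil\log_2\frac{4D\sqrt k}{\rho\eta}\Big\rceil$$
*tests produce a unit vector within distance $\eta$ of $c$.*

*Proof.* Let $\Delta=c^\top(x^+-x^-)\in(0,D]$. Put $v_0=0$, and let $v_j$ be $\rho$ times the $j$-th coordinate vector. The segment $x^-+v_j+\lambda(x^+-x^-)$, $0\le\lambda\le1$, lies in $P$. Its test outcome changes at
$$\lambda_j=-c^\top(x^-+v_j)/\Delta\in(0,1).$$
Bisection finds each $\lambda_j$ to within $\rho\eta/(4D\sqrt k)$. The vector $(\lambda_0-\lambda_j)_{j=1}^k$ equals $\rho c/\Delta$, so it has norm at least $\rho/D$. We know it to within $\rho\eta/(2D)$. Normalize and apply (F6). ∎

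**Parameters.** Put
$$\ell=\ln K,\qquad\delta=1/\ell\le\tfrac12,\qquad\eta=\delta\gamma^2/40,\qquad\kappa=\sqrt{2\ln(32K)},$$
$$\Sigma=\Big\{\frac\gamma{2\kappa}(1+\delta)^j:j=0,1,\dots\Big\}\cap(0,2],\qquad R=\lceil18/\eta^2\rceil,\qquad M=\lceil C_1\ell K^{\chi(\gamma)}\rceil .$$
Readings use Lemma 13 with $D=2$ and $\rho=(dT)^{-C_2}$. The constants $C_1$ and then $C_2$ are chosen sufficiently large.

To read $a_i$ with $i\in\mathcal B$, take $P=\{x:a_j^\top x>0\text{ for all }j\in\mathcal B,\ j<i\}$. A test at $x$ runs $q$ before $\mathcal B$ and $x$ on $\mathcal B$. The points $x^\pm$ are $u$ and the normalized sample, in the appropriate order. For the initial reading, they are $\pm\bar\xi$ and $P=\mathbb R^d$. Thus every episode is constant on blocks.

We have $R=O(\ell^2)$ and $|\Sigma|=O(\ell^2)$, and a reading costs $O(d\ln(dT))$ episodes. This gives the stated budget.

We first analyze an *ideal run*, in which any reading with error greater than $\eta$ is replaced by the true constraint. Step 3 shows that such replacements are unlikely to be needed.

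**Step 1: weak constraints give progress.** Consider a round in which $q$ dies at step $t$. The vector $p$ is a convex combination of readings. Therefore
$$\|p\|\le1,\qquad\|q\|\le1+\eta,\qquad q^\top\theta^*\ge\gamma-2\eta\ge(1-\delta/2)\gamma .$$
Let $\phi$ be the angle between $u$ and $\theta^*$, and put
$$\beta=\arcsin\gamma,\qquad\gamma_0=(1-\delta)\gamma,\qquad\beta_0=\arcsin\gamma_0,\qquad\alpha=\gamma_0/\cos\phi .$$
Since $\cos\phi=q^\top\theta^*/\|q\|$,
$$\gamma/2\le\alpha\le(1-\delta/2)\|q\|\le1-\delta/4 . \tag{4}$$
Every constraint makes an angle of at most $\pi/2-\beta$ with $\theta^*$. As $u$ dies, it follows that $\phi\ge\beta$. Together with $\alpha<1$, this gives $\beta_0<\phi<\pi/2-\beta_0$.

Call step $i$ *weak* if $a_i^\top u<\alpha$, and *strong* otherwise. Step $t$ is weak. Call the round *productive* if it reads a weak step.

Let $\hat a$ be the reading of a weak step $i$. By (4) and $\|q\|^2\ge\gamma^2/2$,
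$$a_i^\top q\le(1-\delta/2)\|q\|^2\le\|q\|^2-10\eta .$$
Also $\hat a^\top p\le a_i^\top q+2\eta$ and $\|q\|^2\le\|p\|^2+3\eta$. Hence $\hat a^\top p\le\|p\|^2-5\eta$, and
$$\|p+\eta(\hat a-p)\|^2\le\|p\|^2-10\eta^2+4\eta^2 .$$
The norm of $p$ never increases, so at most $1/(6\eta^2)$ rounds are productive.

**Step 2: a round in which $q$ dies is productive with conditional probability at least $1/16$.** Put
$$\sigma_*=\frac{\alpha}{\kappa\sqrt{1-\alpha^2}} .$$
By (4), $\gamma/(2\kappa)\le\sigma_*\le2$. Fix $\sigma\in\Sigma$ with $\sigma_*/(1+\delta)\le\sigma\le\sigma_*$. Let $I=\{i\in\mathcal B:i<t\}$, and define two subsets of $u^\perp$:
$$S=\{z:\sigma|a_i^\top z|<\alpha\text{ for all strong }i\in I\},$$
$$G=\{z:a_i^\top(u+\sigma z)>0\text{ for all weak }i\in I\}.$$
For strong $i$, the variance of $a_i^\top z$ is at most $1-\alpha^2$. So $\Pr(z\notin S)\le2Ke^{-\kappa^2/2}=1/16$.

*Case (I): $\Pr(z\in G)\le7/8$.* With probability at least $1/16$, the first sample has $z\in S\setminus G$. It then satisfies all strong constraints in $I$ and violates a weak one. So it dies at a weak step, and that step is read.

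*Case (II): $\Pr(z\in G)>7/8$.* The set $S\cap G\cap(-G)$ is convex and symmetric, and has probability at least $1/2$. The slab $\{|a_t^\top z|<\delta\gamma/2\}$ has probability at least $\delta\gamma/3$. By (F3), their intersection $A$ has probability at least $\delta\gamma/6$.

Write $\theta^*=u\cos\phi+w\sin\phi$ with $w$ a unit vector in $u^\perp$, and put $h=w\tan(\phi-\beta_0)$. The point $u+h$ lies on the segment from $u$ to $\theta^*/\cos\phi$. Hence
$$a_i^\top(u+h)\ge\min\{a_i^\top u,\ \alpha\}\qquad\text{for all }i. \tag{5}$$
It also has norm at least one and makes the angle $\beta_0$ with $\theta^*$. Hence
$$a_t^\top(u+h)\ge\sin(\beta-\beta_0)\ge\gamma-\gamma_0=\delta\gamma . \tag{6}$$

Let $z\in A$. By (5), the point $u+h+\sigma z$ passes the strong steps of $I$ because $z\in S$, and the weak ones because $z\in G$. By (6) and $\sigma\le2$, it also passes step $t$. So a sample survives step $t$ whenever its noise lies in $A+h/\sigma$.

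By Lemma 2 applied to $\gamma_0$,
$$\frac{\|h\|^2}{2\sigma^2}\le(1+\delta)^2\tan^2(\phi-\beta_0)\,\frac{1-\alpha^2}{\alpha^2}\,\ln(32K)\le(1+\delta)^2\chi(\gamma_0)\ln(32K).$$
Since $\chi$ is Lipschitz on $[\gamma/2,\gamma]$, the right side is $\chi(\gamma)\ell+O(1)$. By (F4), each sample survives step $t$ with probability $\Omega(K^{-\chi(\gamma)}/\ell)$. For large $C_1$, one of the $M$ samples does so with probability at least $1/2$. The weak step $t$ is then read.

By Steps 1 and 2, the expected number of rounds in which $q$ dies is at most $16/(6\eta^2)<3/\eta^2$. By Markov's inequality, the ideal run fails to output a solution within $R$ rounds with probability at most $1/6$.

**Step 3: the readings are accurate.** Call $v$ *generic* if $|a_i^\top v|>\rho\|v\|$ for every $i\le T$. Suppose that the initial $\xi$, every $q$ and every sample of the ideal run are generic. Then Lemma 13 applies to each reading, and the real and ideal runs coincide.

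Fix a unit vector $a$ and condition on the past. For $v=\xi$ or $v=q$, we have $\|v\|\le2$, so (F5) gives
$$\Pr(|a^\top v|\le\rho\|v\|)\le4\rho\sqrt d/\eta .$$

For a sample $v=u+\sigma z$, the variable $a^\top v$ is normal with mean $\mu=a^\top u$ and variance $\sigma^2(1-\mu^2)$. If $|\mu|\le1/2$, its density is at most $1/\sigma$. If $|\mu|>1/2$, its density on $[-\frac14,\frac14]$ is at most $4/\sqrt{2\pi e}<1$. Also $\mathbb E\|v\|^2\le5d$. Thus, for $\rho\le1/16$,
$$\Pr(|a^\top v|\le\rho\|v\|)\le\Pr(\|v\|>\rho^{-1/2})+\Pr(|a^\top v|\le\sqrt\rho)\le5d\rho+2\sqrt\rho\,(1+1/\sigma).$$

There are $T^{O(1)}$ pairs $(a_i,v)$. For large $C_2$, a union bound shows that all the vectors are generic with probability at least $5/6$. The real run therefore succeeds with probability at least $2/3$. ∎

### B.4 Proof of Theorem 8

Let $H=\lfloor T^{1/3}\rfloor$.

*Case (I): $K\ge H$.* Apply case 2 of Theorem 3 with $H$ in place of $K$. The function $\gamma^2\chi(\gamma)=((1-\gamma^2)^{1/3}-\gamma^{2/3})^3$ is decreasing and exceeds $0.3$ at $\gamma=1/6$. So $\chi(\gamma)\ge0.3/\gamma^2$, and the claim follows.

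*Case (II): $K<H$.* Apply Lemma 12 with $H$ in place of $K$, so that $\ell=\ln H$. Put $\alpha=3\gamma\le1/2$. Let each guard $(\alpha,\sqrt{1-\alpha^2}\,z_i)$ occupy $H$ consecutive whole blocks. This uses $mHK<T$ steps. Fill the remaining steps with the lock $a=(-1,w)/\sqrt2$, and pad all vectors with zeros.

The unit vector $(\frac12,\frac{\sqrt3}2w)$ has inner product at least $3\gamma/2-2/\ell$ with each guard, and $\sin(\pi/12)>1/6$ with the lock. So the corridor has margin $\gamma$ for large $T$.

Consider an episode of the null run and condition on its $(c,\sigma)$. The output corresponds to $\sigma=0$. Let $(x,y)$ be the first $1+n$ coordinates of $c$.

If some guard has inner product at most $\sigma\sqrt\ell$ with $c$, then by (F2) the episode survives that guard's $H$ blocks with probability at most
$$\big(1-\Pr(N\ge\sqrt\ell)\big)^H\le\exp\big(-\sqrt H/(4\sqrt\ell)\big).$$

Otherwise, Lemma 12(a) gives $\alpha x>\sqrt{1-\alpha^2}\,r\|y\|+\sigma\sqrt\ell$. The lock starts a new block. It opens only if $w^\top y+\sqrt2\sigma N>x$, where $N=a^\top\epsilon$ is standard normal. This requires
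$$w^\top y>\frac{\sqrt{1-\alpha^2}}\alpha\,r\|y\|\qquad\text{or}\qquad N>\frac{\sqrt\ell}{\sqrt2\,\alpha}.$$
By Lemma 12(c) and (F2), each event has probability at most $e^{-\ell/(4\alpha^2)}=H^{-1/(36\gamma^2)}$ for large $T$.

In both situations, the episode reaches and opens the lock with probability at most $2H^{-1/(36\gamma^2)}\le T^{-1/(110\gamma^2)}$. Lemma 11 completes the proof. ∎

### B.5 Proof of Theorem 9

Almost surely, an update adds $g=\operatorname{sign}(a_t^\top\epsilon)\,\epsilon$. Given the past, $\mathbb Eg=\sqrt{2/\pi}\,a_t$ and $\mathbb E\|g\|^2=d$. We also have $a_t^\top\theta\le0$ and $a_t^\top\theta^*\ge\gamma$.

Let $U$ be the total number of updates. Fix $j$, put $\nu=\mathbb E\min(U,j)$, and let $\theta$ be the iterate after $\min(U,j)$ updates. Summing the conditional increments gives
$$\mathbb E\,\theta^\top\theta^*\ge\sqrt{2/\pi}\,\gamma\nu,\qquad\mathbb E\|\theta\|^2\le d\nu .$$
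Since $(\mathbb E\,\theta^\top\theta^*)^2\le\mathbb E\|\theta\|^2$, we get $\nu\le\pi d/(2\gamma^2)$. Letting $j\to\infty$ gives the same bound for $\mathbb EU$. The algorithm uses $2U+1$ episodes. ∎

### B.6 Proof of Theorem 10

Put
$$R=\lceil21/\gamma^2\rceil,\qquad\eta=1/R,\qquad\rho_0=\frac1{12RT\sqrt d},\qquad D=\frac{B(R+2)}{\rho_0}.$$
Start from $p=0$ and perform at most $R$ rounds. In each round, draw $\xi,\xi'$ independently and uniformly from the unit ball, and run $q=p+\xi$. If it survives, output it. If it dies at step $t$, compute a unit estimate $\hat a$ of $a_t$ as described below, and add $\hat a$ to $p$. Throughout, $\|p\|\le R$.

**Estimating $a_t$.** Write $b_t=a_{t,t}$. Consider an episode that plays $\theta$ before step $t$ and $\theta+v$ at step $t$. It tests whether $a_t^\top\theta+b_t^\top v>0$, provided $(\theta,v)$ lies in the convex set
$$P=\{(\theta,v):a_i^\top\theta>0\text{ for all }i<t\}.$$

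By (F5) and a union bound, with probability at least $2/3$ the following hold in every round in which $q$ dies:
$$|a_i^\top q|>\rho_0\quad\text{for all }i,\qquad|b_t^\top\xi'|>\rho_0\|b_t\| .$$
Assume this event. Then $D|b_t^\top\xi'|>R+2$, while $|a_t^\top q|\le R+1$. So exactly one of the points $(q,\pm D\xi')$ passes the test, and its test value exceeds $1$. One episode identifies it. Call it $x^+$, and put $x^-=(q,0)$.

Since $\|(a_t,b_t)\|\le2B$, Lemma 13 applies in $\mathbb R^{2d}$ to $c=(a_t,b_t)/\|(a_t,b_t)\|$ with $\rho=\rho_0/(2B)$. Run it with accuracy $\eta/(4B)$. This costs $O(d\ln(2dTB/\gamma))$ episodes, each with at most one change of parameter.

The first half of $c$ is a positive multiple of $a_t$ and has norm at least $1/(2B)$. By (F6), normalizing the first half of the estimate gives $\hat a$ with $\|\hat a-a_t\|\le\eta$.

**Counting rounds.** In each update,
$$\hat a^\top p\le a_t^\top q+\|\xi\|+\eta\|p\|\le2,\qquad\hat a^\top\theta^*\ge\gamma-\eta\ge\gamma/2 .$$
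After $j$ updates, therefore, $j\gamma/2\le\|p\|\le\sqrt{5j}$. So $j\le20/\gamma^2<R$, and one of the $R$ rounds outputs a solution. ∎
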